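# The Price of Independent Play in Multi-Point Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-point feedback lets a bandit learner profit from the fact that similar actions have similar losses. The known algorithms do so by correlating the two actions of a round in a way the environment cannot predict. We ask how much of this correlation is needed. In our model, $m$ players draw their actions independently given the public history and a secret key of $B$ bits, and an adaptive environment chooses Lipschitz losses. We determine the minimax regret on every compact metric space, for all $m$, $B$ and $T$, up to powers of $\ln(mT)$. On an interval, two i.i.d. draws already give $\tilde O(\sqrt T)$ regret. In dimension $d\ge2$, they do not improve the one-point exponent $(d+1)/(d+2)$, and matching two coupled actions takes either $\tilde\Theta(T)$ secret bits or $\tilde\Theta(T^{2/(d+2)})$ independent players. We also determine, for small gaps, the stochastic regret that independent players can achieve while remaining robust to adversaries.

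## 1. Introduction

Picture a travel site with two servers, each of which shows a hotel to one visitor per round. Hotels in the same street perform almost identically on any given day, those in the same city less so, and those in different countries are unrelated. The site learns most about a hotel when the other server shows a close substitute, because the day's fluctuations then cancel in the difference. If both servers simply sample from a published policy, this happens only by chance.

Eldowa et al. (2026) showed that such similarities cannot in general be exploited with one observation per round, but can be with two. For Lipschitz losses in dimension $d$, they improve the one-point rate $T^{(d+1)/(d+2)}$ to $\tilde O(\sqrt T+T^{(d-1)/d})$. Their algorithm draws a fresh random node of a similarity tree in every round and places both actions below it. The two servers must therefore share a new secret in every round.

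This raises the question we study: *how much of the benefit of multi-point feedback comes from the additional observations, and how much from the secret coordination between them?* The answer depends on the geometry. For $d$-dimensional spaces, the minimax rates up to logarithms are as follows.

| | one action | two independent actions | two coupled actions |
|---|---|---|---|
| $d=1$ | $T^{2/3}$ | $\sqrt T$ | $\sqrt T$ |
| $1<d<2$ | $T^{(d+1)/(d+2)}$ | $T^{1-1/(2d)}$ | $\sqrt T$ |
| $d\ge2$ | $T^{(d+1)/(d+2)}$ | $T^{(d+1)/(d+2)}$ | $T^{(d-1)/d}$ |

### 1.1 Contributions

**(1) A lower bound for every key length.** We define an effective number of actions that accounts for chance encounters between players. It gives a lower bound on every metric space (Theorem 2).

**(2) A matching algorithm.** We attain this bound up to logarithmic factors (Theorem 5). Without a key, the algorithm draws all its actions i.i.d. from one distribution. As a consequence, independence costs at most a factor $\tilde O(T^{1/4})$, and a key of $\sqrt T$ bits never helps by more than logarithms.

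**(3) A limit on best-of-both-worlds guarantees.** With $o(\ln^2T)$ secret bits, a robust learner's logarithmic regret can benefit from similarity to the optimal action, but not from similarities among suboptimal actions (Theorem 7).

**(4) Application to Lipschitz bandits.** We compute the whole trade-off between players, bits and rounds (Corollary 8).

### 1.2 Related Work

**Similarities and multi-point feedback.** The closest work is Eldowa et al. (2026), which Eldowa and Gaillard (2026) extend to contextual problems. Both assume unrestricted coupling. We borrow their decomposition of a loss into increments along a tree and their use of shifts to make estimates nonnegative. Nested regularizers appear earlier in Martin et al. (2022). The one-point Lipschitz rate is from Kleinberg et al. (2008), and the obstruction caused by a drifting baseline is from Gerchinovitz and Lattimore (2016).

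**Shared randomness.** Bubeck et al. (2020) show that players who are penalized for collisions suffer linear regret against an adaptive adversary if they share no randomness. Here the expected loss depends only on the players' marginals, so correlation affects information alone. Our accounting of the key follows the entropy method for repeated games (Neyman and Okada, 2000; Gossner and Tomala, 2007). We know of no earlier regret characterization for multi-point feedback with limited correlation.

**Other tools.** We use a mixture of entropy and log-barrier (Bubeck et al., 2018), systematic sampling (Madow, 1949), and the metric Ramsey theorem (Mendel and Naor, 2007), a standard device for online lower bounds. Section 6 adapts the change of measure of Lai and Robbins (1985) and the self-bounding analysis of Zimmert and Seldin (2021).

## 2. Preliminaries

**Protocol.** Let $(\mathcal A,\rho)$ be a compact metric space of diameter 1. A loss is a 1-Lipschitz function $\mathcal A\to\mathbb R$. Similarity trees are the case where $\rho$ is an ultrametric. Fix integers $m,T\ge2$ and $B\ge0$.

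The $m$ players share a uniform key $Z\in\{0,1\}^B$. The public history $H_{t-1}$ lists all earlier actions and their losses. In round $t$, each player $i$ draws $A_{t,i}$ from a distribution determined by $(Z,H_{t-1})$. These draws are independent given $(Z,H_{t-1})$, and their distributions may differ.

Simultaneously, the environment selects a loss $y_t$ using $H_{t-1}$ and its own randomness. It knows the players' strategy but not their key. A *coupled* strategy may instead use any joint distribution in each round.

**Regret.** As in Eldowa et al. (2026), the regret is
$$R_T=\sup_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\frac1m\sum_{i=1}^m\big(y_t(A_{t,i})-y_t(a)\big).$$
Its minimax value is $\mathcal R(T,m,B)$. We write $\Lambda=\ln(mT)$ and $\gamma=1\wedge(B/T)$, where $\wedge$ denotes the minimum. The letters $c,C$ denote positive universal constants.

**An effective number of actions.** For a finite $S\subseteq\mathcal A$ with $|S|\ge2$, let $\delta(S)$ be its smallest pairwise distance. Define
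$$\kappa_\gamma(S)=\Big\lceil\frac{|S|}m\Big\rceil\min_{U\subseteq S,\ |U|\ge2}\frac{\operatorname{diam}(U)^2}{1\wedge(\gamma+m|U|/|S|)},$$
$$\Phi(T,m,B)=\sup_S\ \min\Big\{T\delta(S),\ \sqrt{T\kappa_\gamma(S)}\Big\}.$$
To interpret $\kappa_\gamma$, let the players sample $S$ uniformly. An action is then played about once in $\lceil|S|/m\rceil$ rounds. A comparison inside $U$ has variance at most $\operatorname{diam}(U)^2$. A second player lands in $U$ by chance at rate $m|U|/|S|$, or by design at rate $\gamma$.

We call the minimum in the definition of $\Phi$ the *value* of $S$. Two points at distance 1 have value $\sqrt T$, so $\Phi\ge\sqrt T$.

**The role of adaptivity.** Secrecy matters only if the environment reacts to past play. The following is an instance of the argument of Newman (1991), used for multi-player bandits by Bubeck et al. (2020) and Gan (2026).

**Proposition 1.** *Let $|\mathcal A|=K$. Against oblivious losses with values in $[0,1]$, the minimax regret with $B=0$ exceeds that of coupled strategies by at most $C\ln(KT/\delta(\mathcal A))$.*

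All proofs are in the appendices.

## 3. Lower Bound: The Cost of Being Predictable

**Theorem 2.** *On every compact metric space of diameter 1,*
$$\mathcal R(T,m,B)\ \ge\ c\,\Lambda^{-3/2}\,\Phi(T,m,B).$$
*The bound with $B=T$ also holds for all coupled strategies.*

**Proof sketch.** The environment hides a small advantage at one point of $S$ and adds noise at every scale. An observation of that point is then informative in proportion to the inverse squared distance to another player. The environment withholds the advantage whenever the public history suggests that the players will concentrate nearby. This leaves chance encounters and encounters arranged with the key. The latter surprise the environment, and the total surprise is bounded by the entropy of the key.

## 4. Warm-up: A Given Tree

Consider a tree whose $K\ge2$ leaves are actions, all at depth $L$. Let $V_j$ be the set of nodes at depth $j$, and let $N_j=|V_j|$. We identify a node $v$ with its set of leaves. We write $\sigma_v$ for its diameter, $n_v$ for its number of children, and $p[v]$ for its mass under $p$.

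Two independent players compare a node $w$ with its siblings with probability of order $p[w]\,p[v\setminus w]$, where $v$ is the parent. To absorb both factors, we run follow-the-regularized-leader (FTRL) with
$$\phi(p)=\sum_{j=1}^L\sum_{w\in V_j}\Big(p[w]-\frac1{N_j}\Big)\ln p[w].$$
The $j$-th term is the symmetrized relative entropy between the level-$j$ marginal and the uniform distribution, so $\phi\ge0$.

**Algorithm 1.** The parameters are $\beta>0$ and a coupling rate $\theta\in[0,1/(2L)]$. Form $m'=\lfloor m/2\rfloor$ pairs of players. In round $t$:

1. Let $p_t$ minimize $\langle\sum_{s<t}z_s,p\rangle+\beta\phi(p)$ over distributions on the leaves.
2. Draw a shared level $j_t$, equal to each of $1,\dots,L$ with probability $\theta$, and to $0$ otherwise.
3. If $j_t=0$, every player draws from $p_t$. Otherwise, cut $\mathbb R/\mathbb Z$ into half-open arcs of lengths $p_t[v]$, $v\in V_{j_t-1}$, and draw a shared uniform $\omega_t$. Pair $i$ goes to the node $v$ whose arc contains $\omega_t+i/m'$, and its members draw independently from $p_t(\cdot\mid v)$. An unpaired player draws from $p_t$.
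4. Let $w\in V_j$ have a parent $v$ with $n_v\ge2$. Let $E_w$ be the event that $j_t\in\{0,j\}$ and both $w$ and $v\setminus w$ contain a played action. Let $P_w$ be its probability given the past. On $E_w$, let $A^+$ and $A^-$ be the actions of the lowest-numbered players in $w$ and in $v\setminus w$. Set
$$\hat\ell_t(w)=\Big(1-\frac{p_t[w]}{p_t[v]}\Big)\Big(\frac{\mathbf 1_{E_w}}{P_w}\big(y_t(A^+)-y_t(A^-)+\sigma_v\big)-\sigma_v\Big).$$
5. Set $\hat\ell_t=0$ at all other nodes, and let $z_t(a)=\sum_{w\ni a}\hat\ell_t(w)$.

For now, the shared draws are free and hidden from the environment. When $\theta=0$ there are none.

**Theorem 3.** *Suppose that, for every $j$ and every $v\in V_{j-1}$ with $n_v\ge2$,*
$$\sigma_v^2\le\bar\kappa\,\frac{1\wedge(\theta+mn_v/N_j)}{\lceil N_j/m\rceil}.\tag{1}$$
*If $\beta\ge2\sqrt{\bar\kappa}$, the regret of Algorithm 1 against any leaf is at most*
$$1+\beta L\ln(KT)+720L\bar\kappa T/\beta .$$

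For illustration, take $m=2$, $\theta=0$, and a tree whose nodes in $V_{j-1}$ have a common degree and diameter $\sigma_j$. Level $j$ then contributes $\sigma_j^2N_jN_{j-1}$ to $\bar\kappa$, up to constants. With coupling, the corresponding quantity in Eldowa et al. (2026) is $\sigma_j^2N_j$. For the dyadic tree on an interval, both are bounded.

## 5. General Metric Spaces

Condition (1) ties the diameter of a node to its own degree. We therefore build the tree from the leaves upward, merging points at a radius adapted to the local density.

**Lemma 4.** *Let $\mathcal X\subseteq\mathcal A$ have $K\ge2$ points, and suppose $\kappa_\theta(S)\le\kappa$ for all $S\subseteq\mathcal X$ with $|S|\ge2$. Then some tree with leaf set $\mathcal X$ and depth $L\le4\ln K$ satisfies (1) with $\bar\kappa=64L^2\kappa$.*

Applying this to a net, and paying for the shared draws with the key, gives the converse of Theorem 2.

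**Theorem 5.** *On every compact metric space of diameter 1,*
$$\mathcal R(T,m,B)\ \le\ C\Lambda^{7/2}\,\Phi(T,m,B).$$
*For $B=0$, the exponent $7/2$ can be replaced by $5/2$, and the actions of each round can be taken i.i.d.*

These results are information-theoretic, and we do not determine the optimal power of $\Lambda$. They have two consequences that hold on every space.

**Corollary 6.** *Up to powers of $\Lambda$, a key of at most $\sqrt T$ bits does not reduce the minimax regret, and unrestricted coupling reduces it by a factor of at most $T^{1/4}$.*

## 6. Best of Both Worlds

Let $\mathcal A$ be finite, and hold $\mathcal A$ and $m$ fixed as $T\to\infty$. For $\nu\in[1/2,1)$, call a family of strategies, one for each horizon, *$\nu$-robust* if its worst-case regret is $O(T^\nu)$. For i.i.d. losses with a unique optimal action $a^*$ and gaps $\Delta(a)$, define
$$\Gamma=\sum_{a\ne a^*}\frac{\rho(a,a^*)^2}{\Delta(a)}.$$

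**Theorem 7.**

*(a) For any $a^*$ and any gaps in $(0,\delta(\mathcal A)/224]$, there is an i.i.d. environment with these gaps on which every $\nu$-robust family with $B=o(\ln^2T)$ satisfies*
$$\liminf_{T\to\infty}\frac{R_T}{\ln T}\ge\frac{1-\nu}{784\,m}\,\Gamma.$$

*(b) For $m=2$ and $B=0$, some $\frac12$-robust family satisfies $\limsup_T R_T/\ln T\le288\,\Gamma$ on every i.i.d. environment with a unique optimal action.*

Distances between suboptimal actions do not appear in $\Gamma$. For an example, place $K-1$ actions at distance $K^{-1/2}$ from each other and at distance 1 from $a^*$, all with the same small gap $\Delta$.

This two-level tree satisfies (1) with $m=2$, $\theta=0$ and $\bar\kappa=1$, so independence is almost free in the worst case. The robust coupled algorithm of Eldowa et al. (2026) has a $\ln T$ coefficient of $O(1/\Delta)$. Every robust pair of independent players needs $\Omega(K/\Delta)$, as in an unstructured bandit.

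## 7. Application: Lipschitz Bandits with Limited Coordination

Call $\mathcal A$ *$d$-regular* if some probability measure gives mass $\asymp r^d$ to every ball of radius $r\le1$. Examples are the normalized cube in $\mathbb R^d$ and suitable regular trees, for which $d$ need not be an integer. Constants in this section depend on $d$ and the regularity constants.

**Corollary 8.** *If $\mathcal A$ is $d$-regular and $B\le T$, then up to powers of $\Lambda$,*
$$\mathcal R(T,m,B)\asymp\sqrt T+m^{-1/d}\cdot\begin{cases}\sqrt T\,\Big(\dfrac T{B+\sqrt T}\Big)^{1-1/d}&\text{if }1\le d\le2,\\[3mm] T\,\big(B+T^{d/(d+2)}\big)^{-1/d}&\text{if }d\ge2.\end{cases}$$

At $B=T$, this shows that the exponents of Eldowa et al. (2026) are optimal. For every $d>1$, two players need $\tilde\Omega(T)$ secret bits to attain them. For $d\ge2$ and no key, attaining them takes $\tilde\Theta(T^{2/(d+2)})$ players. In the plane, both bounds of Corollary 6 are sharp.

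## References

- S. Bubeck, M. B. Cohen and Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- S. Bubeck, Y. Li, Y. Peres and M. Sellke. Non-stochastic multi-player multi-armed bandits: optimal rate with collision information, sublinear without. *COLT*, 2020.
- K. Eldowa and P. Gaillard. Contextual non-convex bandit optimization with two-point feedback. arXiv:2611.18965, 2026.
- K. Eldowa, T. Rahier, A. Cablant, P. Mertikopoulos and P. Gaillard. Leveraging similarities in multi-armed bandits. arXiv:2606.23414, 2026.
- C. Gan. Square-root regret for adversarial multiplayer bandits without collision information or shared randomness. arXiv:2610.05688, 2026.
- S. Gerchinovitz and T. Lattimore. Refined lower bounds for adversarial bandits. *NeurIPS*, 2016.
- O. Gossner and T. Tomala. Secret correlation in repeated games with imperfect monitoring. *Math. Oper. Res.*, 2007.
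- R. Kleinberg, A. Slivkins and E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.*, 1949.
- M. Martin, P. Mertikopoulos, T. Rahier and H. Zenati. Nested bandits. *ICML*, 2022.
- M. Mendel and A. Naor. Ramsey partitions and proximity data structures. *J. Eur. Math. Soc.*, 2007.
- I. Newman. Private vs. common random bits in communication complexity. *Inform. Process. Lett.*, 1991.
- A. Neyman and D. Okada. Repeated games with bounded entropy. *Games Econom. Behav.*, 2000.
- J. Zimmert and Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.

## Appendix A. Proofs of Section 2

**Proof of Proposition 1.** Let $\delta=\delta(\mathcal A)$, and replace every loss value $y$ by $(\delta/T)\lfloor(T-1)y/\delta\rfloor$. This preserves the Lipschitz property and changes values by at most $2/T$. At most $(1+T/\delta)^{KT}$ loss sequences remain.

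A coupled strategy is a mixture of deterministic ones. Sample $2^b$ of these. By Hoeffding's inequality and a union bound, for some $b\le C\ln(KT/\delta)$ there is a sample whose average regret is within 1 of that of the mixture on every remaining sequence.

Player 1 publishes a uniform index in this sample by randomizing between two actions for $b$ rounds. All players then start the indexed strategy. Padding the remaining sequence with zero losses gives the claim. ∎

## Appendix B. Proofs of Section 3

We use Lemmas 9 and 10 from Appendix G, and Theorem 1.1 of Mendel and Naor (2007): *for $\eta\in(0,1)$, every $N$-point metric space has a subset of size at least $N^{1-\eta}$ that is equivalent to an ultrametric with distortion at most $128/\eta$.*

**Proof of Theorem 2.** Fix a strategy and a set $S$. Put $N=|S|$, $\delta=\delta(S)$ and $\kappa=\kappa_\gamma(S)$. We may assume $\delta\ge T^{-1/2}$, since otherwise two points at distance 1 have larger value. We may also assume $N\le mT$, since a subset $S'$ of $mT$ points has value $T\delta(S')\ge T\delta$.

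**Step 1: clusters.** Take $\eta=1/\log_2(2N)$. We obtain $Y\subseteq S$ of size $n\ge\max\{2,N/2\}$ and an ultrametric $u$ on $Y$ with $u\le\rho\le\alpha u$, where $\alpha\le C\Lambda$.

Let $r_k=2^{-k}$, and define the level-$k$ clusters $Q_k(x)=\{x'\in Y:u(x,x')\le r_k\}$. Then $Q_0(x)=Y$. Let $k(x)\ge1$ be the first level at which $Q_k(x)=\{x\}$, and let $J=\max_xk(x)$. We have $r_J\ge\delta/(2\alpha)$, so $J\le C\Lambda$.

Put $F=\alpha^2\lceil N/m\rceil/\kappa$. Since $\operatorname{diam}Q_k(x)\le\alpha r_k$, the definition of $\kappa$ gives
$$4^k\big(1\wedge(\gamma+m|Q_k(x)|/N)\big)\le F\qquad\text{for }k<k(x).\tag{2}$$

**Step 2: losses.** Let $\pi(a)$ be the point of $Y$ nearest to $a$, with ties broken in a fixed order, and let $s(a)=\rho(a,Y)$. Put $h_k(s)=1\wedge(2-4s/r_k)_+$. Given numbers $\xi_{k,Q}\in[-1,1]$, define
$$y(a)=g_{\pi(a)}(s(a)),\qquad g_x(s)=\sum_{k=0}^J\frac{r_k}4\,\xi_{k,Q_k(x)}\,h_k(s).$$
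Each $g_x$ is 1-Lipschitz, because $h_k$ varies only on $[r_k/4,r_k/2]$ and these intervals have disjoint interiors. Moreover, $g_x=g_{x'}$ on $[b,\infty)$ for $b=\rho(x,x')/2$, because $Q_k(x)\ne Q_k(x')$ implies $\rho(x,x')>r_k$.

Take actions $a,a'$ with $\pi(a)=x$ and $\pi(a')=x'$. If $s(a)$ or $s(a')$ is at least $b$, then $|y(a)-y(a')|\le|s(a)-s(a')|$. Otherwise, $|y(a)-y(a')|\le2b-s(a)-s(a')$. Both bounds are at most $\rho(a,a')$, so $y$ is a loss.

Under the environment $\mathbb P_0$, all the $\xi_{k,Q}$ are drawn independently in every round from the density $f$ of Lemma 9. Let $X_{t,i}=\pi(A_{t,i})$ and
$$q_t(Q)=\frac1m\sum_i\mathbb P_0(X_{t,i}\in Q\mid H_{t-1}).$$
Call a cluster *heavy* if $q_t(Q)>3|Q|/(2n)$, and let $Y_t$ be the set of points in no heavy cluster. Maximal heavy clusters are disjoint, so $|Y_t|\ge n/3$. Also, $q_t(\{x\})\le3/4$ for $x\in Y_t$.

Fix $0<\epsilon\le\delta/(112\alpha)$. For $x\in Y$, the environment $\mathbb P_x$ differs from $\mathbb P_0$ only in rounds with $x\in Y_t$. In those rounds, $\xi_{k(x),\{x\}}$ has density $f_\tau$, with $\tau=28\epsilon/r_{k(x)}\le1/2$. The mean loss of $a$ is then
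$$-\epsilon\,\mathbf 1\{\pi(a)=x\}\,h_{k(x)}(s(a)).$$
This environment is admissible because $Y_t$ is a function of $H_{t-1}$.

**Step 3: information in one round.** Given a list of points of $Y$, let $G_x$ be the largest $4^k$ with $k<k(x)$ such that the list has an entry equal to $x$ and another entry in $Q_k(x)$. Set $G_x=0$ if there is no such $k$. Let $G_{t,x}$ be this quantity for the list $(X_{t,i})_i$.

We claim that, given the past and the actions, the divergence of the observed losses under $\mathbb P_0$ from those under $\mathbb P_x$ is at most $3136\,\epsilon^2G_{t,x}$.

The divergence is zero if $x$ is not in the list. Otherwise $G_{t,x}=4^k$ for some $k\ge0$. If $k+1=k(x)$, Lemma 9 and data processing give the bound $\tau^2=784\,\epsilon^24^{k+1}$.

If $k+1<k(x)$, exactly one player has its point in $Q_{k+1}(x)$. Call its action $a$. We may assume $h_{k(x)}(s(a))>0$, which forces $h_{k+1}(s(a))=1$. Condition on all coefficients except $\xi=\xi_{k+1,Q_{k+1}(x)}$ and $\zeta=\xi_{k(x),\{x\}}$. The observations are then a function of $\xi+\lambda\zeta$, where $0\le\lambda\le r_{k(x)}/r_{k+1}$. Lemma 9 again gives $784\,\epsilon^24^{k+1}$, proving the claim.

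By the chain rule, the laws of $(Z,H_T)$ satisfy
$$\frac1n\sum_{x}\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le3136\,\epsilon^2M,\qquad M=\frac1n\,\mathbb E_0\sum_t\sum_{x\in Y_t}G_{t,x}.\tag{3}$$

**Step 4: counting encounters.** We show that
$$M\le CJTF\,(1\wedge m/N)\le2CJ\alpha^2T/\kappa.\tag{4}$$
If $\gamma=1$ or $N\le m$, then (2) gives $G_{t,x}\le F$. At most $m\wedge n$ of these terms are nonzero in each round, which proves (4). This case uses no independence, so it covers coupled strategies.

Now let $\gamma<1$ and $N>m$. Call player $i$ *exposed* in round $t$ if the realized value of $X_{t,i}$ is more than 8 times as likely given $(Z,H_{t-1})$ as given $H_{t-1}$. By Lemma 10, the expected total number of exposures is at most $mB$.

Appending a point $x'$ to a list changes $G_x$ for at most two values of $x$. Indeed, if $x\neq x'$ and $G_x$ changes, then $x$ was the only entry in some cluster containing $x'$. These clusters are nested, so at most one $x\neq x'$ has this property.

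Always $G_x\le4^{J-1}$, and $\gamma4^{J-1}\le F$ by (2). Deleting the exposed players from all lists therefore reduces $M$ by at most
$$\frac{2mB\,4^{J-1}}n\le\frac{4TFm}N.$$

For the remaining players, condition on $(Z,H_{t-1})$, so that the players are independent. If $Q$ is not heavy, the expected number of unexposed players in $Q$ is at most $8mq_t(Q)\le24m|Q|/N$. Hence, for $x\in Y_t$, the probability that one unexposed player is at $x$ and another is in $Q_k(x)$ is at most
$$\frac{24m}N\Big(1\wedge\frac{24m|Q_k(x)|}N\Big).$$
Multiply by $4^k$, sum over $k<k(x)$, and use (2). The expectation of $G_x$ for the unexposed players is at most $576JFm/N$. This proves (4).

**Step 5: regret.** Choose $\epsilon=c\min\{\delta/\alpha,\sqrt{\kappa/(\alpha^2JT)}\}$ with $c$ small. By (3), (4) and Pinsker's inequality, the total variation distance between $\mathbb P_0$ and $\mathbb P_x$ averages at most $1/24$ over $x\in Y$. Let
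$$W_x=\sum_t\mathbf 1\{x\in Y_t\}\,\frac1m\sum_i\mathbf 1\{X_{t,i}\ne x\}\ \in[0,T].$$
By Step 2, $\frac1n\sum_x\mathbb E_0W_x\ge T/12$. So some $x$ has $\mathbb E_xW_x\ge T/24$. Under $\mathbb P_x$, the regret against $x$ is at least $\epsilon\,\mathbb E_xW_x\ge\epsilon T/24$. Since $\alpha\sqrt J\le C\Lambda^{3/2}$, the theorem follows. ∎

## Appendix C. Proofs of Section 4

**Proof of Theorem 3.** Condition on the past and on $y_t$, and write $p=p_t$. Every player's action has law $p$. Fix $w\in V_j$ whose parent $v$ has $n_v\ge2$, and put $\vartheta=1-p[w]/p[v]$.

**Mean.** Let $\mu(D)$ be the mean of $y_t$ under $p(\cdot\mid D)$. Condition further on $j_t\in\{0,j\}$, on the assignment of pairs, and on which players land in $w$ and in $v\setminus w$. The actions in these sets have laws $p(\cdot\mid w)$ and $p(\cdot\mid v\setminus w)$. Therefore
$$\mathbb E\hat\ell_t(w)=\vartheta\big(\mu(w)-\mu(v\setminus w)\big)=\mu(w)-\mu(v).$$
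The identity $\mathbb E\hat\ell_t(w)=\mu(w)-\mu(v)$ is trivial for an only child. Telescoping gives $\mathbb Ez_t(a)=y_t(a)-\langle y_t,p\rangle$.

**Second moment.** We use $1-(1-x)^k\ge\frac12(1\wedge kx)$ and $m'\ge m/3$. The event $E_w$ occurs if $j_t\in\{0,j\}$, some first member of a pair lands in $w$, and some second member lands in $v\setminus w$. Given $j_t=0$, this has probability at least
$$\tfrac1{36}\,\vartheta\,(1\wedge mp[w])(1\wedge mp[v]).$$

Given $j_t=j$, the number $k$ of pairs sent to $v$ has mean $m'p[v]$, and it equals the floor or the ceiling of that mean. Treating $m'p[v]<1$ and $m'p[v]\ge1$ separately, the probability is at least
$$\tfrac12\,\vartheta\,\mathbb E\big(1\wedge kp[w]/p[v]\big)\ge\tfrac1{12}\,\vartheta\,(1\wedge mp[w]).$$

Since $j_t=0$ has probability at least $1/2$, we obtain
$$P_w\ge\tfrac1{72}\,\vartheta\,(1\wedge mp[w])\big(1\wedge(\theta+mp[v])\big).$$
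The shifted difference in the estimator lies in $[0,2\sigma_v]$. Hence $\hat\ell_t(w)\ge-\sigma_v\ge-\beta/2$, and
$$\mathbb E\hat\ell_t(w)^2\le\frac{5\vartheta^2\sigma_v^2}{P_w}\le\frac{360\,\sigma_v^2}{(1\wedge mp[w])(1\wedge(\theta+mp[v]))}.$$

**Stability.** Both $\langle z_t,\cdot\rangle$ and $\phi$ are sums over nodes. By Lemma 12(a), the round-$t$ supremum in Lemma 11 is at most
$$\frac1\beta\sum_j\sum_{w\in V_j}p[w]\,(1\wedge N_jp[w])\,\hat\ell_t(w)^2.$$
Observe that
$$\frac{1\wedge N_jp[w]}{1\wedge mp[w]}\le\Big\lceil\frac{N_j}m\Big\rceil,\qquad\frac{1\wedge(\theta+mn_v/N_j)}{1\wedge(\theta+mp[v])}\le1+\frac{n_v}{N_jp[v]}.$$
With (1), these bound the expected contribution of level $j$ by
$$\frac{360\bar\kappa}\beta\sum_{v\in V_{j-1}}\Big(p[v]+\frac{n_v}{N_j}\Big)=\frac{720\bar\kappa}\beta.$$

Finally, apply Lemma 11 with $\beta_t=\beta$. Let $q$ mix the comparator leaf with the uniform distribution, giving the latter weight $1/T$. The mixing costs at most 1 in regret, and $\phi(q)-\phi(p_1)\le L\ln(KT)$. ∎

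## Appendix D. Proofs of Section 5

**Proof of Lemma 4.** Each node has a representative leaf. Let $S$ be the set of representatives at the current level, starting with $S=\mathcal X$. While $N=|S|\ge2$, we form the level above as follows.

Call $x\in S$ *good* if it belongs to a set $U_x\subseteq S$ with $|U_x|\ge2$ whose diameter $r_x$ satisfies
$$r_x^2\le4\kappa\,\frac{1\wedge(\theta+m|U_x|/N)}{\lceil N/m\rceil}.\tag{5}$$
At least half of the points are good. Otherwise the other points form a set $S'$ with $|S'|>N/2$, and $\kappa_\theta(S')\le\kappa$ provides a subset of $S'$ satisfying (5), a contradiction.

Scan the good points in decreasing order of $r_x$. Make a point a *center* unless it is within $2r_x$ of an earlier center $x$. The closed balls of radius $r_x$ around the centers $x$ are disjoint. Give each center the points of $S$ in its ball. Assign every other point that is within $2r_x$ of some center $x$ to one such center.

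Each resulting group becomes a node $v$ represented by its center $x$, and we put $R_v=2r_x$. Every unassigned point becomes the only child of a new node with the same representative.

The groups cover all good points, and a group with center $x$ has $n_v\ge|U_x|\ge2$ members. So at most $3N/4$ representatives survive, which gives $L\le4\ln K$.

The center of a group $w$ is at distance more than $R_w$ from every other surviving representative. Let $v$ be the nearest proper ancestor of $w$ with at least two children. Its group contains the center of $w$ and another surviving point, and lies within $R_v$ of its own center. Whether or not the two centers coincide, this forces $R_v>R_w$.

Following representatives upward, every leaf of a branching node $v$ is therefore within $LR_v$ of its center $x$. Thus $\sigma_v\le4Lr_x$, and (5) implies (1). ∎

**Proof of Theorem 5.** If $\Lambda>T$, the trivial bound $T\le\sqrt\Lambda\,\Phi$ suffices. Assume $\Lambda\le T$.

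**The net.** Let $\mathcal X$ be a maximal set with pairwise distances at least $\epsilon=2\Phi/T$. Restricting the comparator to $\mathcal X$ costs at most $2\Phi$, so we may assume $K=|\mathcal X|\ge2$.

Every $S\subseteq\mathcal X$ with $|S|\ge2$ has $T\delta(S)>\Phi$, and hence $\kappa_\gamma(S)\le\Phi^2/T$. Since $\kappa_\gamma(\mathcal X)\ge K\epsilon^2/m$, we also get $K\le mT$.

**The tuning.** For a large constant $C_0$, set $\theta=\gamma/(C_0\Lambda^2)$ if $\gamma T\ge C_0\Lambda^2$, and $\theta=0$ otherwise. For nonempty $U\subseteq S\subseteq\mathcal X$ we have $m|U|/|S|\ge1/T$. In both cases, therefore,
$$\gamma\le C_0\Lambda^2(\theta+m|U|/|S|),\qquad\text{so}\qquad\kappa_\theta(S)\le2C_0\Lambda^2\Phi^2/T.$$
If $B=0$, the factor $2C_0\Lambda^2$ is not needed. Lemma 4 and Theorem 3 with $\beta=2\sqrt{\bar\kappa T/\Lambda}$ give regret at most $CL\sqrt{\bar\kappa T\Lambda}$, which is the claimed bound.

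**Paying with the key.** Suppose $\theta>0$. Generate the shared draws from independent uniform variables, two for each coupled round. The first gives, by inversion, the geometric waiting time (capped at $T+1$) and the level. The second is $\omega_t$. By memorylessness, this reproduces Algorithm 1 exactly.

Each variable is used only through a step function with $(mT)^{O(1)}$ pieces, determined before the variable is read. Truncate all variables to $\lceil C\Lambda\rceil$ binary digits. By a union bound, no outcome changes, except with probability $1/T$.

By Chernoff's bound, there are at most $2L\theta T+\ln T$ coupled rounds, again except with probability $1/T$. The number of bits read is then at most $C\gamma T/C_0$, with $C$ independent of $C_0$. This is at most $B$ when $C_0$ is large.

The players read these bits from the key, and act arbitrarily if it runs out. The realized regret against any action lies in $[-T,T]$, so the two exceptional events cost $O(1)$. ∎

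**Proof of Corollary 6.** By Theorems 2 and 5, it suffices to compare the values of a set $S$. Let $k=\lceil|S|/m\rceil$ and $\delta=\delta(S)$, and note that $m|U|/|S|\ge1/k$.

Suppose $\gamma\le T^{-1/2}$, and let $U$ attain $\kappa_\gamma(S)$. If $\gamma\le m|U|/|S|$, then $\kappa_\gamma(S)\ge\kappa_0(S)/2$. Otherwise $k>1/\gamma$, and $\kappa_\gamma(S)\ge k\delta^2/(2\gamma)\ge T\delta^2/2$. Either way, the key reduces the value by a factor of at most $\sqrt2$.

For the second claim, the value at $\gamma=1$ is $\delta(T\wedge\sqrt{kT})$. Taking $U$ to be a closest pair, the value at $\gamma=0$ is at most $\delta(T\wedge k\sqrt T)$. Their ratio is at most $T^{1/4}$. ∎

## Appendix E. Proofs of Section 6

Write $\delta=\delta(\mathcal A)$. Asymptotic notation may depend on $\mathcal A$, $m$, the gaps and the family of strategies.

**Proof of Theorem 7(a).** Under $\mathbb P_0$, let $y(a^*)=0$ and
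$$y(b)=\Delta(b)+\tfrac12\rho(b,a^*)\,\xi+\tfrac\delta8\,\zeta_b\qquad(b\ne a^*),$$
where $\xi$ and the $\zeta_b$ are independent with the density $f$ of Lemma 9. This function is 1-Lipschitz.

We may pass to a subsequence attaining the lower limit and assume $R_T=O(\ln T)$ along it. The expected number of suboptimal plays is then $O(\ln T)$.

Call a round *quiet* if the $\mathbb P_0$-probability of some suboptimal play, given $H_{t-1}$, is at most $T^{-1/4}$. Call it *loud* otherwise. The expected number of loud rounds is $O(T^{1/4}\ln T)$. Let $\mathcal E$ be the event that at most $\sqrt T$ rounds are loud and at most $\sqrt T$ rounds contain a suboptimal play. By Markov's inequality, $\mathbb P_0(\mathcal E)\to1$.

**The divergence must be large.** Fix $a\ne a^*$ and put $\tau=112\Delta(a)/\delta\le1/2$. Tilting the density of $\zeta_a$ to $f_\tau$ changes the mean loss of $a$ to $-\Delta(a)$.

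Let $\mathbb P_a$ apply the tilt in quiet rounds only. Let $\mathbb P_a'$ apply it in all rounds except the first $\lfloor\sqrt T\rfloor$ loud ones. These two environments give $\mathcal E$ the same probability.

Under $\mathbb P'_a$, action $a$ is optimal in every tilted round. The regret is therefore at least
$$\Delta(a)\,(T-2\sqrt T)\,\mathbb P_a(\mathcal E)-\sqrt T.$$
Robustness gives $\mathbb P_a(\mathcal E)=O(T^{\nu-1})$. By data processing,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\ge\mathbb P_0(\mathcal E)\ln\frac1{\mathbb P_a(\mathcal E)}-\ln2\ge(1-\nu-o(1))\ln T.\tag{6}$$

**Only solitary plays contribute.** Consider a quiet round. If one player is at $a$ and all others are at $a^*$, Lemma 9 with $\lambda=\delta/(4\rho(a,a^*))$ bounds the divergence by $784\Delta(a)^2/\rho(a,a^*)^2$. If two or more players are suboptimal, the divergence is at most $\tau^2\le1$. In all other cases it is zero.

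Let $q_i^Z$ and $q_i$ be the probabilities that player $i$ is suboptimal given $(Z,H_{t-1})$ and given $H_{t-1}$, respectively. In a quiet round $q_i\le T^{-1/4}$, so
$$q_i^Zq_j^Z\le T^{-1/8}q_j^Z+q_i^Z\,\mathbf 1\{q_i^Z>T^{1/8}q_i\}.$$
Sum over rounds and over $i\ne j$, and apply Lemma 10. The expected number of quiet rounds with two suboptimal plays is
$$O(T^{-1/8}\ln T+B/\ln T)=o(\ln T).$$

By the chain rule and (6), the expected number of plays of $a$ is at least
$$(1-\nu-o(1))\,\frac{\rho(a,a^*)^2\ln T}{784\,\Delta(a)^2}.$$
Multiply by $\Delta(a)/m$ and sum over $a$. ∎

**Proof of Theorem 7(b).** First play each action alongside a fixed reference action for $\lceil\sqrt{\ln T}\rceil$ rounds. Let $\hat a$ have the smallest average difference. This phase costs $o(\ln T)$, and in an i.i.d. environment $\mathbb P(\hat a=a^*)\to1$.

Condition on this phase, restart the clock, and put $w_a=\max\{\delta,\rho(a,\hat a)\}$. Run FTRL with
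$$\phi(p)=-2\sum_aw_a\sqrt{p(a)},\qquad\beta_t=\sqrt{t+4/\delta^2}.$$
Draw $A,A'$ i.i.d. from $p_t$, and set
$$z_t(a)=\frac{\mathbf 1\{A=a\}}{p_t(a)}\big(y_t(A)-y_t(A')+\rho(a,A')\big)-\rho(a,A').$$
This has conditional mean $y_t(a)-\langle y_t,p_t\rangle$, and $z_t(a)\ge-1\ge-\beta_tw_a/2$. For any action $b$, its conditional second moment is at most $5(\rho(a,b)^2+1-p_t(b))/p_t(a)$.

Put $c_a=2w_a+10\rho(a,b)^2/w_a$. Lemmas 11 and 12(b) bound the regret against $b$ by
$$O(1)+\mathbb E\sum_t\frac1{\sqrt t}\Big(\sum_{a\ne b}c_a\sqrt{p_t(a)}+\frac{10|\mathcal A|}\delta\big(1-p_t(b)\big)\Big).$$
This is $O(\sqrt T)$ in every environment.

In the i.i.d. case take $b=a^*$, so that the regret equals $\mathbb E\sum_t\langle\Delta,p_t\rangle$. After $O(1)$ rounds, the term containing $1-p_t(b)$ is at most $\langle\Delta,p_t\rangle/4$. Also,
$$c_a\sqrt{p_t(a)/t}\le\frac{\Delta(a)p_t(a)}4+\frac{c_a^2}{t\Delta(a)}.$$
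Rearranging bounds the regret by $O(1)+2\ln(eT)\sum_{a\neq a^*}c_a^2/\Delta(a)$. The $c_a$ are always bounded, and they equal $12\rho(a,a^*)$ when $\hat a=a^*$. ∎

## Appendix F. Proofs of Section 7

**Proof of Corollary 8.** Let $\bar d=\max\{d,2\}$. For real $k\ge1$, put $\epsilon=(mk)^{-1/d}$ and
$$\Psi(k)=\epsilon\,\min\Big\{T,\ \sqrt{Tk/\gamma},\ \sqrt{Tk^{1+2/\bar d}}\Big\},$$
where the middle term is infinite if $\gamma=0$. We claim that $\Phi\asymp\sqrt T+\sup_k\Psi(k)$.

*Upper bound.* A set of at most $m$ points has value at most $\sqrt T$. Let $|S|=mk$ with $k>1$. A volume argument gives $\delta(S)\lesssim\epsilon$, so a closest pair shows $\kappa_\gamma(S)\lesssim k\epsilon^2/(\gamma+1/k)$.

Also, $\mathcal A$ is covered by $m$ sets of diameter $O(m^{-1/d})$, and one of them contains at least $k$ points of $S$. This shows $\kappa_\gamma(S)\lesssim k^{1+2/d}\epsilon^2$. The value of $S$ is thus $O(\Psi(k))$.

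*Lower bound.* Take a maximal $\epsilon$-separated set $S$ containing two points at distance 1. Then $|S|\asymp mk$. A subset $U$ of diameter $\lambda\epsilon$, with $\lambda\ge1$, has $O(\lambda^d)$ points. Using $1\wedge x\le x^{2/\bar d}$,
$$\frac{1\wedge(\gamma+m|U|/|S|)}{\operatorname{diam}(U)^2}\lesssim\frac{\gamma+k^{-2/\bar d}}{\epsilon^2}.$$
The value of $S$ is thus $\Omega(\Psi(k))$, which proves the claim.

*Optimization.* Consider the three terms of $\Psi$, including the factor $\epsilon$. For $d\ge2$, the first decreases in $k$ and the others are nondecreasing. The maximum is attained at $k=\max\{B,T^{d/(d+2)}\}$. For $1\le d\le2$, the first two are nonincreasing and the third is nondecreasing. The maximum is attained at $k=\min\{\sqrt T,1/\gamma\}$. Substitute these values and apply Theorems 2 and 5. ∎

## Appendix G. Helper Lemmas

**Lemma 9.** *Let $f(x)=\frac{15}{16}(1-x^2)^2$ on $[-1,1]$, and let $f_\tau(x)=(1-\tau x)f(x)$ for $0\le\tau\le1/2$. Then $f_\tau$ has mean $-\tau/7$, and $\mathrm{KL}(f\|f_\tau)\le\tau^2$. If $g_\tau$ is the density of $\xi+\lambda\zeta$ for independent $\xi\sim f$ and $\zeta\sim f_\tau$, then $\mathrm{KL}(g_0\|g_\tau)\le\lambda^2\tau^2$.*

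*Proof.* The density $f$ has variance $1/7$ and satisfies $\int f'^2/f=10$. The first two claims follow from $f_\tau\ge f/2$ and $\mathrm{KL}\le\chi^2$.

The function $k(x)=(1-x^2)f(x)/6$ satisfies $k'(x)=-xf(x)$ and $0\le k\le f/6$. Integration by parts gives
$$g_\tau(x)-g_0(x)=\lambda\tau\int f'(x-\lambda z)\,k(z)\,dz.$$
By Cauchy–Schwarz, the square of this is at most $(\lambda\tau/6)^2g_0(x)\int(f'^2/f)(x-\lambda z)f(z)\,dz$. Since $g_\tau\ge g_0/2$, we conclude that $\int(g_\tau-g_0)^2/g_\tau\le\frac{20}{36}\lambda^2\tau^2$. ∎

**Lemma 10.** *Let $X_t$ be a finite-valued function of the actions of round $t$. Let $q_t$ and $q_t^Z$ be its laws given $H_{t-1}$ and given $(Z,H_{t-1})$. For $s>e$,*
$$\sum_t\mathbb P\big(q_t^Z(X_t)>s\,q_t(X_t)\big)\le\frac B{\ln s-1}.$$

*Proof.* The function $\varphi(r)=r\ln r-r+1$ is nonnegative, and it exceeds $r(\ln s-1)$ for $r>s$. Hence
$$I(Z;X_t\mid H_{t-1})=\mathbb E\sum_xq_t(x)\,\varphi\Big(\frac{q_t^Z(x)}{q_t(x)}\Big)\ge(\ln s-1)\,\mathbb P\big(q_t^Z(X_t)>s\,q_t(X_t)\big).$$
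By the chain rule, the left sides sum to at most $I(Z;H_T)\le B$. ∎

The last two lemmas are standard. We write $D$ for the Bregman divergence.

**Lemma 11.** *Let $0=\beta_0<\beta_1\le\beta_2\le\cdots$. Let $p_t$ minimize $\langle\sum_{s<t}z_s,p\rangle+\beta_t\phi(p)$ over the simplex, where $\phi$ is convex and differentiable at $p_t$. If $\phi(q)<\infty$, then*
$$\sum_t\langle z_t,p_t-q\rangle\le\sum_t(\beta_t-\beta_{t-1})\big(\phi(q)-\phi(p_t)\big)+\sum_t\sup_p\big\{\langle z_t,p_t-p\rangle-\beta_tD_\phi(p,p_t)\big\}.$$

Both regularizers used above have infinite slope at the boundary, so their minimizers have full support and the lemma applies.

*Proof.* Normalize $\phi(q)=0$. Let $M_t=\min_p\{\langle\sum_{s\le t}z_s,p\rangle+\beta_t\phi(p)\}$, with $M_0=0$. First-order optimality of $p_t$ gives
$$M_t\ge M_{t-1}+(\beta_t-\beta_{t-1})\phi(p_t)+\inf_p\{\langle z_t,p\rangle+\beta_tD_\phi(p,p_t)\}.$$
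Sum over $t$ and use $M_T\le\sum_t\langle z_t,q\rangle$. ∎

**Lemma 12.** *For $p\in(0,1]$ and $z\ge-1/2$, the quantity $\sup_{x>0}\{z(p-x)-D_g(x,p)\}$ is at most*

*(a) $z^2p\,(1\wedge Np)$ if $g(x)=(x-1/N)\ln x$;*

*(b) $2z^2p^{3/2}$ if $g(x)=-2\sqrt x$.*

*Proof.* (a) Keeping only the divergence of $x\ln x$ gives $p(e^{-z}-1+z)\le pz^2$. If $Np\le1$, keeping only that of $-(\ln x)/N$ gives $(r-\ln(1+r))/N\le r^2/N$, where $r=Npz\ge-1/2$.

(b) The supremum equals $z^2p^{3/2}/(1+z\sqrt p)$. ∎
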